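\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{claim}{Claim}
\newcommand{\E}{\mathbb E}
\newcommand{\Eh}{\widehat{\mathbb E}}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\val}{\mathrm{val}}

\title{Modality Selection via Conformal Shapley Intervals:\\
Counterexamples and a Short Proof of a Corrected Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal Shapley intervals attach a prediction interval to the contribution of each data modality. The main theorem of \citet{chandy} states that the modalities with the highest upper endpoints have nearly optimal expected utility with high probability. We show that this statement is false, for both classification and regression, so it has no proof at full strength. In our counterexamples the predictors are Bayes optimal, the modalities are independent, and the intervals exceed their nominal coverage. We then give a short, self-contained proof of two corrected guarantees. The first keeps the original form of the inequality and changes the failure probability. The second holds surely and adds a second-moment term. The classification counterexample shows that both are sharp.
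\end{abstract}

\section{Introduction}

A multimodal predictor draws on several sources of data, and these are often costly to collect. One would like to keep only a few of them. Shapley values provide a natural ranking \citep{shapley,he}. \citet{chandy} make this ranking depend on the input: they build a conformal prediction interval for each instance-level Shapley value and select the modalities with the highest upper endpoints. Their main theorem, given in a classification and a regression version, bounds the expected utility that this choice loses.

The theorem turns on one question: \emph{what does a prediction interval for a contribution say about the mean of that contribution?} The original proof bounds the probability that a Shapley value leaves its interval. It then uses the endpoints as bounds on the expectation of the Shapley value. This step is invalid. A modality that helps on $4\%$ of cases and does nothing otherwise has $\{0\}$ as a valid $90\%$ prediction interval, however large its mean contribution is.

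Our aim was a simpler proof of the theorem as stated. That aim cannot be met, because the observation above leads to counterexamples to both versions (Theorem~\ref{thm:false}). We prove instead two corrected guarantees, for the same algorithm and under the same assumptions (Theorems~\ref{thm:class} and~\ref{thm:reg}). The argument consists of the optimality of the quantile fit, one telescoping sum, and a comparison of a random variable with its mean. It needs no interpolation errors, no lower quantiles, no union bound over a random set, and no imported results on Shapley values. We also show that a bound of the original form holds for realized Shapley values (Proposition~\ref{prop:real}).

\section{Background}

\subsection{Shapley Values}

For a function $v$ on subsets of $[p]=\{1,\dots,p\}$, write $\partial_jv(A)=v(A\cup\{j\})-v(A)$. Order $[p]$ uniformly at random, and let $A_j$ be the set of predecessors of $j$. The Shapley value of $j$ is the average of $\partial_jv(A_j)$. For a vector $w\in\mathbb R^p$ we write $w(S)=\sum_{j\in S}w_j$.

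\subsection{Multimodal Learning}

An observation consists of $p$ modalities $X=(X_1,\dots,X_p)$ and a response $Y$. An i.i.d.\ sample $(X^i,Y^i)_{i\le n}$ is split into a training fold $\mathcal I_1$ and a calibration fold $\mathcal I_2$, each of size $m=n/2$. We condition on the training fold, which supplies a predictor $\mu_S$ for every $S\subseteq[p]$. The test point $(X,Y)=(X^{n+1},Y^{n+1})$ is a further independent observation. For a loss $\ell$ with finite expectations, put
\[
\val(S)=\ell(Y,\mu_\emptyset)-\ell(Y,\mu_S(X_S)),\qquad U(S)=\E\,\val(S).
\]
Let $\varphi_j$ be the Shapley value of $j$ in the random game $\val$. Its mean $\bar\varphi_j=\E\varphi_j$ is the Shapley value of $j$ in $U$. Given a budget $q\le p$, let $S^*$ maximize $U(S)$ over $|S|\le q$, and put $k=|S^*|$.

As in the original analysis, the statements about $U$ concern Bayes predictors. Then $U(S)=I(X_S;Y)$ for cross-entropy loss and $U(S)=\mathrm{Var}(\mu_S)$ for squared loss. In both cases $U\ge0$.

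\section{Conformal Shapley Intervals}

\subsection{Construction of the Intervals}

Let $\mathcal H_K$ be a reproducing kernel Hilbert space with $\kappa^2=\sup_xK(x,x)<\infty$. Let $\Omega(x)=(\Omega_j(x_j))_{j\le p}$ be a finite-dimensional feature map. Given $\lambda_1,\lambda_2>0$, let $\mathcal H$ be the direct sum consisting of the functions $h=h_K+\Omega^\top\beta_h$, with inner product
\[
\langle h,g\rangle=\lambda_1\langle h_K,g_K\rangle_K+\lambda_2\beta_h^\top\beta_g .
\]
Write $\Eh$ for the average over the $m+1$ observations in $\mathcal I_2\cup\{n+1\}$. The fit $h_j^\tau$ at level $\tau$ is the minimizer over $\mathcal H$ of
\begin{equation}\label{eq:fit}
Q(h)=\Eh\,\ell_\tau(h(X),\varphi_j)+\|h\|^2,\qquad
\ell_\tau(t,v)=(\tau-\one\{v\le t\})(v-t).
\end{equation}
The minimizer is unique by strong convexity, so it is symmetric in these observations. We use the normalization from the proofs of \citet{chandy}; dividing by $m$ instead only rescales $\lambda_1$ and $\lambda_2$. Like them, we enter the test point with its true Shapley value. Our counterexamples allow any imputed value in its place.

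\subsection{Modality Selection and the Claimed Guarantee}

Fix $\alpha\in(0,1)$, and put $a=\alpha/(2q)$ and $u_j=h_j^{1-a}$. The interval for modality $j$ is $[h_j^a(X),u_j(X)]$. The selected set $\hat S$ consists of the $q$ modalities with the largest scores $u_j(X)$, less those whose score is not positive. With $B$ a bound on $|U|$, define
\[
R(x)=\kappa\sqrt{B/\lambda_1}+\|\Omega(x)\|_2\sqrt{B/\lambda_2},\qquad
\bar R^2=\E R(X)^2 .
\]
The two near-optimality theorems in Section~4 of \citet{chandy} read as follows. Their assumptions are restated in the next section.

\begin{claim}
For cross-entropy loss, under Assumptions~\ref{as:mom} and~\ref{as:ind}, the inequality
\begin{equation}\label{eq:claim}
U(\hat S)\ge U(S^*)-2kR(X)-4q\delta
\end{equation}
holds with probability at least $1-\alpha-2\lambda_1\epsilon_1-2\lambda_2\epsilon_2$. For squared loss, under Assumptions~\ref{as:mom} and~\ref{as:lin}, the same holds with $\delta=0$.
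\end{claim}

Two points of notation need interpretation. First, $\delta$ is not defined there. It enters the proof as the error in the additivity of $U$ under Assumption~\ref{as:ind}, and we take $\delta=\max(\epsilon_1,\epsilon_2)$. In our counterexamples $U$ is exactly additive. Second, the symbols $\epsilon_1,\epsilon_2$ in the probability have two meanings. They are the constants of Assumption~\ref{as:ind} in the main text. In the appendix they are sums of at most $2q$ terms $\E\langle h_K,f_K\rangle_K$ and $\E\beta_h^\top\beta_f$, respectively, where $h$ is a fit and $f\in\mathcal H$ is a fixed normalized weight. Our counterexamples apply under either meaning.

\section{Theoretical Guarantees}

Throughout, we assume $\bar R<\infty$. A \emph{weight} is a function $f\in\mathcal H$ with $f\ge0$ and $\E f(X)=1$. It defines the covariate shift $\Pp_f(E)=\E[f(X)\one_E]$ of the test point. Put $\hat B=\max_j\Eh|\varphi_j|$. The following lemma is all that we need about the fits. Part (a) is due to \citet{gibbs}.

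\begin{lemma}[Coverage and Size of the Fits]\label{lem:fit}
Let $h=h_j^\tau$.
\begin{enumerate}
\item[(a)] For every weight $f$,
\[
\Pp_f(\varphi_j>h(X))\le1-\tau+2\E\langle h,f\rangle,\qquad
\Pp_f(\varphi_j<h(X))\le\tau-2\E\langle h,f\rangle .
\]
\item[(b)] If $\hat B\le B$, then $|h(x)|\le R(x)$ for every $x$.
\item[(c)] Both $\E|h(X)|$ and $\E\|h\|^2$ are at most $\bar R^2/B$.
\end{enumerate}
\end{lemma}

Summing part (a) over the fixed set $S^*$ gives
\begin{equation}\label{eq:cover}
\sum_{j\in S^*}\Pp_f(\varphi_j>u_j(X))\le\frac\alpha2+\Delta_f,
\qquad\text{where}\quad
\Delta_f=2\sum_{j\in S^*}\E\langle u_j,f\rangle .
\end{equation}

\begin{assumption}[Moments and bounded utility]\label{as:mom}
We have $|U(S)|\le B$ for all $S$, $\E\varphi_j^2<\infty$ for all $j$, and $\E\|\Omega(X)\|_2^2<\infty$. There are also constants $C,\rho>0$ such that, for all $j$, all $g\in\mathcal H$ and all unit vectors $\beta$,
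\[
\max\Bigl\{\E\bigl[|g(X)|\,\|\Omega(X)\|_2^2\bigr],\
\E\bigl[|g(X)|\varphi_j^2\bigr],\ \sqrt{\E g(X)^2}\Bigr\}\le C\,\E|g(X)|
\]
and $\E|\Omega(X)^\top\beta|\ge\rho$.
\end{assumption}

Our guarantees use only the first sentence of this assumption. Our counterexamples satisfy all of it.

\begin{assumption}[Approximate independence]\label{as:ind}
For all disjoint $S,S'\subseteq[p]$, we have $I(X_S;X_{S'}\mid Y)\le\epsilon_1$ and $I(X_S;X_{S'})\le\epsilon_2$.
\end{assumption}

The Claim omits a measure of how often the optimal modalities deliver their mean contribution. Let $F=\{x:2kR(x)<\bar\varphi(S^*)\}$ be the set of inputs where this mean exceeds the permitted loss. Given a weight $f$, define
\[
c=\Pp_f\bigl(\varphi(S^*)\ge\tfrac12\bar\varphi(S^*)\bigm|X\in F\bigr),
\qquad \gamma=\Pp_f(\hat B>B),
\]
with $c=1$ if $\Pp_f(X\in F)=0$. Also put $\sigma^2=\max_j\E\varphi_j^2$ and $\pi=\sum_{j\in S^*}\Pp(\varphi_j>u_j(X))$. If $\mathcal H$ contains the constants, then $\pi\le\alpha/2+\Delta_1$ by \eqref{eq:cover}.

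\begin{theorem}[Corrected Guarantee for Classification]\label{thm:class}
Consider cross-entropy loss under Assumptions~\ref{as:mom} and~\ref{as:ind}, and put $\delta_0=\epsilon_2$.
\begin{enumerate}
\item[(i)] For every weight $f$,
\[
c\;\Pp_f\bigl(U(\hat S)<U(S^*)-2kR(X)-k\delta_0\bigr)\le\frac\alpha2+\Delta_f+\gamma .
\]
\item[(ii)] For every outcome,
\[
U(\hat S)\ge U(S^*)-\sqrt k\,\bar R-k\delta_0-\sigma\sqrt{k\pi}.
\]
\end{enumerate}
\end{theorem}

Part (i) concerns inequality \eqref{eq:claim} itself, with $4q\delta$ improved to $k\epsilon_2$. The original proof tacitly uses $B$ to bound the Shapley values in the sample, and under that reading $\gamma=0$. If also $c\ge1/2$, then the failure probability is at most
\[
\alpha+2\lambda_1e_1+2\lambda_2e_2,\qquad
e_1=2\sum_{j\in S^*}\E\langle (u_j)_K,f_K\rangle_K,\quad
e_2=2\sum_{j\in S^*}\E\beta_{u_j}^\top\beta_f ,
\]
which has the claimed form. Part (ii) involves neither $c$ nor $\gamma$.

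\begin{assumption}[Linear Gaussian model]\label{as:lin}
The vector $\Omega(X)$ is Gaussian, and $\E[Y\mid\Omega(X)]$ is an affine function of it.
\end{assumption}

In this model we take $\mu_S=\E[Y\mid\Omega_j(X_j),\,j\in S]$. Let $V_j$ be an orthonormal basis of the span in $L^2$ of the centered coordinates of $\Omega_j(X_j)$. Let $\Gamma$ be the covariance matrix of $V=(V_1,\dots,V_p)$, and put $r=\|\Gamma-\mathrm{Id}\|_{\mathrm{op}}$. Thus $r=0$ exactly when the features of different modalities are uncorrelated.

\begin{theorem}[Corrected Guarantee for Regression]\label{thm:reg}
For squared loss under Assumptions~\ref{as:mom} and~\ref{as:lin}, both parts of Theorem~\ref{thm:class} hold with $\delta_0=4rB$.
\end{theorem}

The original proof has no such term because it treats $U$ as additive. Assumption~\ref{as:lin} does not imply this. If $X_1,X_2$ are standard Gaussians with correlation $t$ and $Y=X_1$, then $U(\{1\})=1$ but $\bar\varphi_1=1-t^2/2$.

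Theorems~\ref{thm:class} and~\ref{thm:reg} use nothing about $\hat S$ except $U(\hat S)\ge0$. This is why their proof is short, and it means that they give no reason to prefer one selection rule to another. The cause is that $R$ bounds the endpoints of the intervals, and not only their half-widths. The ranking does matter in the next result, which keeps the actual widths. We fit the lower endpoints at level $\alpha/(2p)$, because any of the $p$ modalities may be selected. This does not change $\hat S$.

\begin{proposition}[Realized Shapley Values]\label{prop:real}
Let $l_j=h_j^{\alpha/(2p)}$. For any loss, any predictors and any weight $f$,
\[
\varphi(\hat S)\ge\varphi(S^*)-\sum_{j\in\hat S}\bigl(u_j(X)-l_j(X)\bigr)
\]
with $\Pp_f$-probability at least $1-\alpha-\Delta_f+2\sum_{j\le p}\E\langle l_j,f\rangle$. If $\hat B\le B$, the sum of the widths is at most $2qR(X)$.
\end{proposition}

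All proofs are in Appendix~\ref{app}.

\section{Counterexamples}\label{sec:counter}

Fix any $\alpha\in(0,1)$, any $1\le q\le p$ and any $\kappa,\lambda_1,\lambda_2>0$. Take $K\equiv\kappa^2$, so that $\mathcal H$ consists of the affine functions of $\Omega$. Let $0<\eta<\alpha/(2q)$. In both examples the predictors are Bayes optimal, and each useful modality contributes only on an event of probability $\eta$.

\subsection{Regression}

Let $\Omega(X)=X\sim\mathcal N(0,\mathrm{Id}_p)$, and let $\xi\sim\mathrm{Bernoulli}(\eta)$ be independent of $X$. Given $B>0$, put
\[
Z_j=\sqrt{B/q}\,X_j\one\{j\le q\},\qquad
Y=\tfrac12Z([p])\,(1+\xi/\eta).
\]
Then $\E[Y\mid X]=Z([p])$, so Assumption~\ref{as:lin} holds, $\mu_S=Z(S)$, and $\val(S)=2YZ(S)-Z(S)^2$. The Shapley value divides each cross term $2Z_iZ_j$ equally between $i$ and $j$. Hence
\[
\varphi_j=Z_j\bigl(2Y-Z([p])\bigr)=Z_jZ([p])\,\xi/\eta,\qquad
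U(S)=B\,|S\cap[q]|/q .
\]

\subsection{Classification}

Let $N$ be even, let $X_1,\dots,X_p$ be independent and uniform on $[N]$, and put $\Omega_j(X_j)=(-1)^{X_j}$. Independently, let $T$ equal each $j\in[q]$ with probability $\eta$, and equal $0$ otherwise. The label is $Y=(T,X_T)$ if $T\ne0$, and $Y=0$ if $T=0$.

Conditioning on $Y$ fixes at most one modality and leaves the others independent. So Assumption~\ref{as:ind} holds with $\epsilon_1=\epsilon_2=0$. Observing $X_S$ multiplies the probability of the realized label by $N$ if $T\in S$, and leaves it unchanged otherwise. With $B=q\eta\log N$, we get
\[
\val(S)=\one\{T\in S\}\log N,\qquad
\varphi_j=\one\{T=j\}\log N,\qquad
U(S)=B\,|S\cap[q]|/q .
\]
Every $B>0$ arises from a suitable choice of $N$ and $\eta$. The function $R$ is constant in this example.

\subsection{Results}

\begin{theorem}[Failure of the Claim]\label{thm:false}
Both examples satisfy the hypotheses of the Claim, with $\delta=0$. As $n\to\infty$, the claimed lower bound on the probability tends to $1-\alpha$, whereas
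\[
\Pp\bigl(\eqref{eq:claim}\text{ holds}\bigr)\longrightarrow\Pp\bigl(2qR(X)\ge B\bigr).
\]
For classification this limit is $0$ whenever $2qR<B$. For regression it tends to $0$ as $B\to\infty$.
\end{theorem}

If $2kR(X)\ge B$, then \eqref{eq:claim} follows from $0\le U\le B$ alone. In the limit, therefore, the examples satisfy \eqref{eq:claim} only where it is trivial. For a numerical instance with three classes, take $\alpha=0.1$, $q=\kappa=1$, $p=N=2$, $\eta=0.04$ and $\lambda_1=\lambda_2=10^4$. The Claim bounds the loss of utility by $2R<0.009$ with probability close to $0.9$. The actual loss is $B>0.027$ with probability tending to one.

\paragraph{Other readings of the Claim.}
The proof shows that, with probability tending to one, all fits vanish identically and $\hat S$ is empty at every input. This rules out several possible repairs.
\begin{itemize}
\item Correcting for undercoverage does not help, since the interval $\{0\}$ has coverage at least $1-\eta$.
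\item Conditioning the utility on $X$ does not help. In classification, $\E[\val(S)\mid X]=U(S)$. In regression, $\E[\val([q])\mid X]=Z([p])^2\sim B\chi_1^2$, while $R(X)$ has order $\sqrt B$.
\item Forcing $|\hat S|=q$ by a fixed tie-breaking rule does not help. Take $p\ge2q$, and relabel so that the rule picks useless modalities.
\item Restricting to binary labels does not help. Take $q=1$, and let $Y,X_2,\dots,X_p$ be independent fair signs. Let $X_1=(\xi,W)$, where $\xi\sim\mathrm{Bernoulli}(\eta)$ is independent of these, and $W$ equals $Y$ if $\xi=1$ and is a fresh fair sign otherwise. With $\Omega(X)=(W,X_2,\dots,X_p)$ we have $\varphi_1=\xi\log2$ and $B=\eta\log2$, and the same proof applies.
\end{itemize}

\paragraph{Sharpness of the corrections.}
In the classification example, take $f=1$ and use the larger bound $B=\log N$, so that $\gamma=0$. For large $N$ we have $2qR<q\eta\log N=U(S^*)$. Thus the Claim fails even when $B$ bounds every Shapley value pointwise.

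Here $c=q\eta$. As $n\to\infty$, the two sides of Theorem~\ref{thm:class}(i) tend to $q\eta$ and $\alpha/2$, and these meet as $\eta\uparrow\alpha/(2q)$. In part (ii), $\sigma^2=\eta\log^2N$ and $\pi\to q\eta$. So $\sigma\sqrt{k\pi}$ tends to $q\eta\log N$, which is the actual loss, while $\sqrt k\,\bar R=O(\sqrt{\log N})$. Hence neither the right side of (i) nor the last term of (ii) can be multiplied by a constant smaller than one.

\section{Related Work}

The method, the assumptions and the Claim are those of \citet{chandy}, as is the comparison with the zero function in Lemma~\ref{lem:fit}(b). We know of no other proof of the Claim and no earlier counterexample. The remaining tools are standard. Our contribution is the counterexamples and the corrected statements.

\paragraph{Shapley values and modality selection.}
\citet{cheng} and \citet{he} compare Shapley values with mutual information under approximate independence. Inequality \eqref{eq:shap} below is a one-sided variant of their comparison that needs only approximate marginal independence. Controlling the regression utility through the spectrum of the covariance matrix follows \citet{das}. \citet{zheng} discuss other limitations of selection by Shapley values.

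\paragraph{Conformal inference.}
Lemma~\ref{lem:fit}(a) is the first-order argument of \citet{gibbs}, who credit the link between coverage and the derivative of the pinball loss to \citet{jung}. We only phrase it with one-sided derivatives. Proposition~\ref{prop:real} uses the usual upper-confidence argument from bandit problems \citep{auer}. Coverage can fail after selection, as \citet{jin} discuss, which is why that proposition covers all $p$ lower endpoints.

\paragraph{Inference for means and medians.}
That rare large values defeat distribution-free inference for a mean goes back to \citet{bahadur}, and our examples use this idea. The vanishing of the fits is an instance of the exact-fit property of $L_1$ regression \citep{ellis}. The factor $c$ in Theorem~\ref{thm:class}(i) adapts an argument of \citet{medarametla}, who show that a prediction interval with miscoverage $\alpha/2$ misses the conditional median with probability at most $\alpha$.

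\section{Conclusion}

Coverage of instance-level Shapley values does not by itself control expected utility, and the near-optimality theorem for conformal Shapley intervals is false as stated. Once rare contributions are accounted for, a bound of the same form has a short proof, though it then holds for every selection rule. The guarantee that does reflect the ranking concerns realized Shapley values. For expected utility, ranking by confidence bounds for conditional means seems a more natural direction.

\appendix
\section{Theoretical Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Put $G(x)=(\kappa^2/\lambda_1+\|\Omega(x)\|_2^2/\lambda_2)^{1/2}\le R(x)/\sqrt B$. By Cauchy--Schwarz, $|g(x)|\le\|g\|G(x)$ for all $g\in\mathcal H$. The pinball loss is nonnegative and $1$-Lipschitz, with $\ell_\tau(0,v)\le|v|$. So $Q(h)\le Q(0)$ gives
\[
\|h\|^2\le\min\bigl\{\Eh|\varphi_j|,\ \Eh|h(X)|\bigr\}.
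\]
The first bound proves (b). The second gives $\|h\|\le\Eh G(X)$, and hence
\[
\|h\|^2\le\Eh|h(X)|\le(\Eh G(X))^2\le\Eh[R(X)^2]/B .
\]
Since $h$ is symmetric in the $m+1$ observations, each such average has the same expectation as its test term. This proves (c).

Because $f\ge0$, the right derivatives of $Q(h+tf)$ and $Q(h-tf)$ at $t=0$ are
\begin{gather*}
\Eh\bigl[f(X)(1-\tau-\one\{\varphi_j>h(X)\})\bigr]+2\langle h,f\rangle,\\
\Eh\bigl[f(X)(\tau-\one\{\varphi_j<h(X)\})\bigr]-2\langle h,f\rangle .
\end{gather*}
Both are nonnegative, since $h$ minimizes $Q$. Taking expectations proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
For $A'\subseteq A\subseteq[p]\setminus\{j\}$, the chain rule gives
\[
I(X_j;Y\mid X_{A'})\le I(X_j;Y,X_A)=I(X_j;Y\mid X_A)+I(X_j;X_A).
\]
By Assumption~\ref{as:ind}, it follows that
\begin{equation}\label{eq:incr}
\partial_jU(A')\le\partial_jU(A)+\delta_0 .
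\end{equation}
For every ordering of $[p]$, telescoping gives $U(S^*)=\sum_{j\in S^*}\partial_jU(A_j\cap S^*)$. Apply \eqref{eq:incr} to each term and average over the ordering. Since $U(\hat S)\ge0$,
\begin{equation}\label{eq:shap}
U(S^*)-U(\hat S)-k\delta_0\le\bar\varphi(S^*).
\end{equation}

(i) By \eqref{eq:shap}, the event in the statement implies $X\in F$. Suppose that $X\in F$ and $\varphi(S^*)\ge\frac12\bar\varphi(S^*)$. Then $\varphi(S^*)>kR(X)$, so $\varphi_j>R(X)$ for some $j\in S^*$. By Lemma~\ref{lem:fit}(b), either $\varphi_j>u_j(X)$ or $\hat B>B$. Therefore \eqref{eq:cover} gives $c\,\Pp_f(X\in F)\le\alpha/2+\Delta_f+\gamma$.

(ii) We have $\varphi_j\le|u_j(X)|+|\varphi_j|\one\{\varphi_j>u_j(X)\}$. Take expectations and sum over $j\in S^*$. Lemma~\ref{lem:fit}(c) and Cauchy--Schwarz give $\bar\varphi(S^*)\le k\bar R^2/B+\sigma\sqrt{k\pi}$. Together with \eqref{eq:shap} and $0\le U\le B$, this yields
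\[
U(S^*)-U(\hat S)-k\delta_0-\sigma\sqrt{k\pi}
\le\min\{k\bar R^2/B,\ B\}\le\sqrt k\,\bar R .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Only \eqref{eq:incr} needs a new proof. By Assumption~\ref{as:lin} and Gaussian conditioning, $\mu_S=\E Y+w^\top V_S$ for some vector $w$. Let $b_S=\mathrm{Cov}(V_S,Y)$, and let $\Gamma_S$ be the covariance matrix of $V_S$. Then $b_S=\Gamma_Sw$ and $U(S)=w^\top\Gamma_Sw$. Every eigenvalue $t$ of $\Gamma_S$ satisfies $t\ge0$ and $|t-1|\le r$, so
\[
\bigl|\,\|b_S\|_2^2-U(S)\bigr|=\bigl|w^\top(\Gamma_S^2-\Gamma_S)w\bigr|\le rU(S)\le rB .
\]
The function $S\mapsto\|b_S\|_2^2$ is additive. Hence $\partial_jU(A)$ is within $2rB$ of $\|b_{\{j\}}\|_2^2$ whenever $j\notin A$, and \eqref{eq:incr} holds with $\delta_0=4rB$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:real}]
By Lemma~\ref{lem:fit}(a) and a union bound, with at least the stated probability we have $\varphi_j\le u_j(X)$ for all $j\in S^*$ and $\varphi_j\ge l_j(X)$ for all $j\in[p]$. The set $\hat S$ maximizes $\sum_{j\in S}u_j(X)$ over $|S|\le q$. On this event, therefore,
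\[
\varphi(S^*)\le\sum_{j\in S^*}u_j(X)\le\sum_{j\in\hat S}u_j(X)
\le\varphi(\hat S)+\sum_{j\in\hat S}\bigl(u_j(X)-l_j(X)\bigr).
\]
The last assertion follows from Lemma~\ref{lem:fit}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:false}]
Assumptions~\ref{as:ind} and~\ref{as:lin} were checked, for their respective examples, in Section~\ref{sec:counter}. In both examples all moments are finite, $0\le U\le B$, and $1,\Omega_1,\dots,\Omega_p$ are orthonormal in $L^2$. So $g\mapsto\E|g(X)|$ is a norm on the finite-dimensional space $\mathcal H$, and it dominates every seminorm up to a constant. This gives Assumption~\ref{as:mom}.

Fix $j$ and $\tau\in\{a,1-a\}$. We have $\varphi_j=0$ unless $\xi_j=1$, where $\xi_j=\xi$ in regression and $\xi_j=\one\{T=j\}$ in classification. This indicator is independent of $\Omega(X)$, and $\E\xi_j\le\eta<a<1/2$. The loss is $(1-a)$-Lipschitz and satisfies $\ell_\tau(t,0)\ge a|t|$. Hence, whatever value is entered for the test point,
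\[
Q(g)-Q(0)\ge\frac1{m+1}\Bigl(\sum_{i\in\mathcal I_2}(a-\xi_j^i)\,|g(X^i)|-|g(X^{n+1})|\Bigr)
\qquad\text{for all }g\in\mathcal H .
\]
On the compact set $\{g:\E|g(X)|=1\}$, the right side converges uniformly in probability to $a-\E\xi_j>0$. Indeed, the law of large numbers applies on any finite net, and $|g(x)-g'(x)|\le\|g-g'\|G(x)$ with $G(X)$ integrable. The right side is also positively homogeneous in $g$. So, with probability tending to one, $Q(g)>Q(0)$ for every $g\ne0$, that is, $h_j^\tau=0$.

Thus $\Pp(\hat S=\emptyset)\to1$. Since $S^*=[q]$ and $U(S^*)=B$, on this event \eqref{eq:claim} is equivalent to $2qR(X)\ge B$. This gives the stated limit. The assertions about its value hold because $R$ is constant in classification, and because $R(X)/\sqrt B$ does not depend on $B$ in regression.

It remains to find the limit of the claimed probability. The constants of Assumption~\ref{as:ind} are zero in the classification example, and that assumption is absent from the regression statement. For the other meaning of $\epsilon_1,\epsilon_2$, note that the bound on $\E\|h\|^2$ in Lemma~\ref{lem:fit}(c) holds for any imputed test value. Each fit $h$ therefore satisfies
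\[
\E\|h\|\le\bigl(\Pp(h\ne0)\,\bar R^2/B\bigr)^{1/2}\longrightarrow0 .
\]
So $\E|\langle h_K,f_K\rangle_K|$ and $\E|\beta_h^\top\beta_f|$ tend to zero for every fixed $f\in\mathcal H$, and the claimed probability tends to $1-\alpha$.
\end{proof}

\end{document}
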